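# A Joint Convexity Analysis of Smoothed Gap Reduction for Nonsmooth Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\mathcal O(1/k)$ convergence theorems of Tran-Dinh, Fercoq and Cevher for their two accelerated smoothed gap reduction algorithms. Earlier proofs estimate the error caused by decreasing the smoothness parameter and then cancel it. In our proof this error does not arise. The smoothed objective is jointly convex in the point and the parameter, so the convexity step in the usual analysis of FISTA can also decrease the parameter. One inequality covers both algorithms, and no function is differentiated. The algorithms and their parameter rules are unchanged, and the assumptions on the smoother are weaker. We recover every objective bound with the stated constants or better ones. Each of the two original feasibility bounds contains a wrong constant. We give counterexamples to the printed versions and prove the corrected ones.

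## 1. Introduction

We consider the convex problem
$$P^\star:=\min_{x\in\mathbb R^n}\big\{P(x):=f(x)+g(Ax)\big\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is nonzero and the functions $f$ and $g$ are proper, closed, convex and possibly nonsmooth. In terms of the Fenchel conjugates $f^*$ and $g^*$, its dual is
$$\max_{y\in\mathbb R^m}\big\{D(y):=-f^*(-A^\top y)-g^*(y)\big\}.\tag{2}$$
When $g$ is the indicator function $\delta_{\{c\}}$, problem (1) becomes
$$f^\star:=\min_{x\in\mathbb R^n}\big\{f(x)\mid Ax=c\big\}.\tag{3}$$

Tran-Dinh, Fercoq and Cevher [13] introduced two algorithms for these problems, ASGARD and ADSGARD. Their main result is an $\mathcal O(1/k)$ rate for the last iterate of ASGARD. It bounds the objective residual and the feasibility gap of (3), as well as the objective residual of (1) for Lipschitz $g$ [13, Theorems 3 and 4]. They prove the same rates for ADSGARD [13, Theorems 6 and 7]. Neither algorithm needs a target accuracy or a diameter as input.

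Their proofs, like the later one in [12], are much longer than the analysis of FISTA [1]. The extra work comes from changing the smoothed objective at every iteration. This note shows that the extra work can be removed.

### 1.1. Our approach

We treat the three ingredients of the algorithms as follows.

*Smoothing:* Nesterov's approximation [6] of $P$ is
$$P_\beta(x)=\sup_y\big\{f(x)+\langle Ax,y\rangle-g^*(y)-\beta b_{\mathcal Y}(y)\big\},\qquad b_{\mathcal Y}\ge0 .$$
It is a supremum of convex functions of the pair $(x,\beta)$, and hence is convex in that pair. It is nonincreasing in $\beta$, and $P_0=P$.

*Acceleration:* The analysis of FISTA compares the new iterate with $(1-\tau_k)\bar x^k+\tau_kx^\star$, where $\bar x^k$ is the current iterate and $x^\star$ is a solution. It bounds the objective at this point by convexity.

*Homotopy:* We apply that convexity step to the pairs $(\bar x^k,\beta_k)$ and $(x^\star,0)$. This gives
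$$P_{\beta_{k+1}}\big((1-\tau_k)\bar x^k+\tau_kx^\star\big)\le(1-\tau_k)P_{\beta_k}(\bar x^k)+\tau_kP^\star\quad\text{if }\ \beta_{k+1}\ge(1-\tau_k)\beta_k.\tag{4}$$
The rule $\beta_{k+1}=\beta_k/(1+\tau_k)$ of [13] satisfies this condition. The FISTA induction therefore runs with no remainder term.

### 1.2. Our contributions

- **(a)** (*Theory*) We derive a one-step estimate, Lemma 2.2, by a single substitution in the classical proximal-gradient inequality.
- **(b)** (*Convergence guarantees*) This estimate yields all four theorems. The prox-functions need not be differentiable, whereas [13] requires one of them to be quadratic in each theorem.
- **(c)** (*Corrections*) The feasibility bound of [13, Theorem 3] lacks a factor $2$ that its own proof produces. The one in [13, Theorem 6] lacks a factor $\|A\|^{-2}$ in one term. Both are false as printed, and we prove them with these factors restored.

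### 1.3. Paper organization

Section 2 proves the one-step estimate. Sections 3 and 4 apply it to ASGARD and ADSGARD. Section 5 gives the two counterexamples, and Section 6 discusses earlier work. The appendix proves three routine lemmas in full. No result of [13] is used.

## 2. Smoothed functions and optimality characterization

### 2.1. Basic notation

We fix a norm on $\mathbb R^n$ and a norm on $\mathbb R^m$, and write both as $\|\cdot\|$. The dual of the second norm is $\|\cdot\|_*$. A norm is *Euclidean* if it comes from an inner product, possibly a weighted one. We set $\bar L_A:=\|A\|^2=\max_{\|x\|=1}\|Ax\|_*^2$, so that
$$|\langle Ax,y\rangle|\le\bar L_A^{1/2}\|x\|\,\|y\|.\tag{5}$$

A function $\varphi$ is $\mu$-strongly convex, with $\mu>0$, if for all $z,z'$ and $t\in(0,1)$,
$$\varphi(tz+(1-t)z')\le t\varphi(z)+(1-t)\varphi(z')-\tfrac\mu2t(1-t)\|z-z'\|^2.$$
If $\varphi$ is also proper and closed, it has a unique minimizer $z^+$. Taking $z'=z^+$ and letting $t\downarrow0$ gives the standard bound
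$$\varphi(z^+)+\tfrac\mu2\|z-z^+\|^2\le\varphi(z)\quad\text{for all }z.\tag{6}$$

### 2.2. Proximity functions

Let $\mathcal X:=\overline{\operatorname{dom}f}$ and $\mathcal Y:=\overline{\operatorname{dom}g^*}$. A *prox-function* with center $\dot y\in\mathcal Y$ is a continuous, $1$-strongly convex function $b_{\mathcal Y}:\mathcal Y\to[0,\infty)$ with $b_{\mathcal Y}(\dot y)=0$. By (6), $b_{\mathcal Y}(y)\ge\frac12\|y-\dot y\|^2$. We put $D_{\mathcal Y}:=\sup_{\mathcal Y}b_{\mathcal Y}$. A prox-function $b_{\mathcal X}$ on $\mathcal X$ with center $\dot x$ is defined in the same way.

For the feasibility bounds only, we assume that there is a constant $L_b$ with
$$b_{\mathcal Y}(y)\le\tfrac{L_b}2\|y-\dot y\|^2\quad\text{for all }y\in\mathcal Y.\tag{7}$$
The Bregman distances $b_{\mathcal X}(\cdot,\dot x)$ and $b_{\mathcal Y}(\cdot,\dot y)$ of [13] are prox-functions. In that setting, (7) holds with $L_b=L_{b_{\mathcal Y}}$, the Lipschitz constant of $\nabla b_{\mathcal Y}$.

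### 2.3. Basic assumption

**Assumption A.1.** *Problem (1) has a solution $x^\star$, and $P^\star$ is finite. In the case (3), there is also a multiplier $y^\star$ such that*
$$f^\star\le f(x)+\langle y^\star,Ax-c\rangle\quad\text{for all }x.\tag{8}$$

This assumption is in force throughout, and it follows from the one in [13]. Indeed, the Slater condition imposed there gives strong duality with dual attainment [9, Theorem 28.2], and every dual solution then satisfies (8).

### 2.4. Smoothed functions and their properties

From now on, $x$ and $u$ range over $\operatorname{dom}f$, and $y$ ranges over $\operatorname{dom}g^*$. Let $\mathcal L(x,y):=f(x)+\langle Ax,y\rangle-g^*(y)$, and define
$$P_\beta(x):=\sup_y\{\mathcal L(x,y)-\beta b_{\mathcal Y}(y)\},\qquad D_\gamma(y):=\inf_x\{\mathcal L(x,y)+\gamma b_{\mathcal X}(x)\}.\tag{9}$$
Since $g^{**}=g$, we have $P_0=P$. In particular, $\mathcal L(x^\star,y)\le P^\star$ for every $y$.

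For $\hat x\in\mathbb R^n$ and $\beta>0$, the proximal-gradient step on $P_\beta$ is
$$\begin{aligned}
y^*_\beta(\hat x)&:=\arg\max_y\big\{\langle A\hat x,y\rangle-g^*(y)-\beta b_{\mathcal Y}(y)\big\},\\
T_\beta(\hat x)&:=\arg\min_x\big\{f(x)+\langle Ax,y^*_\beta(\hat x)\rangle+\tfrac{\bar L_A}{2\beta}\|x-\hat x\|^2\big\}.
\end{aligned}\tag{10}$$
For the standard norm, $T_\beta(\hat x)=\operatorname{prox}_{\beta\bar L_A^{-1}f}\big(\hat x-\beta\bar L_A^{-1}A^\top y_\beta^*(\hat x)\big)$.

The first lemma is the classical inequality for this step with $\beta$ fixed; compare [1, Lemma 2.3] and [14]. Appendix A.1 derives it from (5) and (6).

**Lemma 2.1.** *Let the norm on $\mathbb R^n$ be Euclidean, and put $y^+:=y^*_\beta(\hat x)$ and $x^+:=T_\beta(\hat x)$. Then, for all $u$,*
$$P_\beta(x^+)+\tfrac{\bar L_A}{2\beta}\|u-x^+\|^2\le\mathcal L(u,y^+)-\beta b_{\mathcal Y}(y^+)+\tfrac{\bar L_A}{2\beta}\|u-\hat x\|^2.\tag{11}$$

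The next lemma is our key estimate. It uses the convexity behind (4) before the supremum over $y$ is taken. Here and below, a term with the factor $1-\tau$ is omitted when $\tau=1$, and the quantities in that term need not be defined.

**Lemma 2.2.** *In Lemma 2.1, let $\hat x=(1-\tau)\bar x+\tau\tilde x$ with $\tau\in(0,1]$, $\bar x\in\operatorname{dom}f$ and $\tilde x\in\mathbb R^n$. Put $\tilde x^+:=\tilde x+(x^+-\hat x)/\tau$. If $\bar\beta>0$ and $\beta\ge(1-\tau)\bar\beta$, then, for all $x$,*
$$P_\beta(x^+)\le(1-\tau)P_{\bar\beta}(\bar x)+\tau\mathcal L(x,y^+)+\tfrac{\bar L_A\tau^2}{2\beta}\big(\|x-\tilde x\|^2-\|x-\tilde x^+\|^2\big).\tag{12}$$

*Proof.* Take $u:=(1-\tau)\bar x+\tau x$ in (11). Then $u-\hat x=\tau(x-\tilde x)$ and $u-x^+=\tau(x-\tilde x^+)$. Since $f$ is convex and $b_{\mathcal Y}\ge0$,
$$\mathcal L(u,y^+)-\beta b_{\mathcal Y}(y^+)\le(1-\tau)\big[\mathcal L(\bar x,y^+)-\bar\beta b_{\mathcal Y}(y^+)\big]+\tau\mathcal L(x,y^+).$$
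By (9), the bracket is at most $P_{\bar\beta}(\bar x)$. ∎

The last lemma of this section converts a bound on $P_\beta$ into bounds for (1) and (3). Part (a) is Nesterov's approximation bound [6], and part (b) is a form of [13, Lemma 1]. Both are proved in Appendix A.2.

**Lemma 2.3.** *Suppose that $P_{\beta'}(x)-P^\star\le\varepsilon$, where $\varepsilon\ge0$ and $0<\beta'\le\beta$.*

*(a) We have $P(x)-P^\star\le\varepsilon+\beta D_{\mathcal Y}$.*

*(b) If $g=\delta_{\{c\}}$, then*
$$-\|y^\star\|\,\|Ax-c\|_*\le f(x)-f^\star\le\varepsilon+\|y^\star\|\,\|Ax-c\|_*+\beta b_{\mathcal Y}(y^\star),\tag{13}$$
$$\|Ax-c\|_*\le\beta L_b\Big[\|y^\star-\dot y\|+\Big(\|y^\star-\dot y\|^2+\frac{2\varepsilon}{\beta L_b}\Big)^{1/2}\Big].\tag{14}$$

## 3. The accelerated smoothed gap reduction algorithm

In this section the norm on $\mathbb R^n$ is Euclidean, and the norm on $\mathbb R^m$ is arbitrary.

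### 3.1. The method

Choose $\beta_1>0$ and $\tilde x^0=\bar x^0\in\mathcal X$. For $k\ge0$, compute
$$\left\{\begin{aligned}
\hat x^k&:=(1-\tau_k)\bar x^k+\tau_k\tilde x^k,\\
\bar x^{k+1}&:=T_{\beta_{k+1}}(\hat x^k),\\
\tilde x^{k+1}&:=\tilde x^k+(\bar x^{k+1}-\hat x^k)/\tau_k.
\end{aligned}\right.\tag{ASGARD}$$
Here $\tau_0:=1$. For $k\ge1$, the parameters $\tau_k\in(0,1)$ and $\beta_{k+1}$ are defined by
$$\tau_k^2(1+\tau_k)=\tau_{k-1}^2(1-\tau_k),\qquad\beta_{k+1}:=\frac{\beta_k}{1+\tau_k}.\tag{15}$$
The root exists and is unique, because on $[0,1]$ the left side increases from $0$ and the right side decreases to $0$.

Eliminating $\tilde x^k$ gives $\hat x^{k+1}=\bar x^{k+1}+\frac{\tau_{k+1}(1-\tau_k)}{\tau_k}(\bar x^{k+1}-\bar x^k)$. The scheme is thus [13, Algorithm 1] with $L_{b_{\mathcal Y}}=1$, the case treated by the theorems there. We keep the rule (15) for every prox-function. Appendix A.3 verifies the following properties.

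**Lemma 3.1.** *Let $\theta_k:=\tau_{k-1}^2/\beta_k$. For $k\ge1$,*
$$\beta_{k+1}\ge(1-\tau_k)\beta_k,\qquad\theta_{k+1}=(1-\tau_k)\theta_k,\qquad\beta_k\le\frac{2\beta_1}{k+1},\qquad\theta_k\le\frac1{\beta_1k}.\tag{16}$$

### 3.2. Convergence analysis

**Lemma 3.2.** *Let $r_k:=\|\tilde x^k-x^\star\|$. For $k\ge1$, the iterates of ASGARD satisfy*
$$P_{\beta_k}(\bar x^k)-P^\star\le\frac{\bar L_A\theta_k}2\big(r_0^2-r_k^2\big)\le\frac{\bar L_A}{2\beta_1k}\|\bar x^0-x^\star\|^2.\tag{17}$$

*Proof.* By the first relation in (16), Lemma 2.2 applies at every iteration. With $x=x^\star$ and $\mathcal L(x^\star,\cdot)\le P^\star$, it gives
$$P_{\beta_{k+1}}(\bar x^{k+1})-P^\star\le(1-\tau_k)\big(P_{\beta_k}(\bar x^k)-P^\star\big)+\frac{\bar L_A\theta_{k+1}}2\big(r_k^2-r_{k+1}^2\big).$$
For $k=0$, this is the first inequality of (17) at index $1$. For $k\ge1$, it is the induction step, since $(1-\tau_k)\theta_k=\theta_{k+1}$. The second inequality follows from $\theta_k\le1/(\beta_1k)$. ∎

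The two main theorems follow.

**Theorem 3.3.** *Let $g=\delta_{\{c\}}$. For $k\ge1$, the iterates of ASGARD satisfy*
$$\left\{\begin{aligned}
f(\bar x^k)-f^\star&\ge-\|y^\star\|\,\|A\bar x^k-c\|_*,\\
f(\bar x^k)-f^\star&\le\frac{\bar L_A}{2\beta_1k}\|\bar x^0-x^\star\|^2+\|y^\star\|\,\|A\bar x^k-c\|_*+\frac{2\beta_1}{k+1}b_{\mathcal Y}(y^\star),\\
\|A\bar x^k-c\|_*&\le\frac{2\beta_1L_b}{k+1}\Big[\|y^\star-\dot y\|+\Big(\|y^\star-\dot y\|^2+\frac{\bar L_A\|\bar x^0-x^\star\|^2}{\beta_1^2L_b}\Big)^{1/2}\Big].
\end{aligned}\right.\tag{18}$$

*Proof.* By (16) and (17), Lemma 2.3(b) applies with
$$\beta:=\frac{2\beta_1}{k+1},\qquad\varepsilon:=\frac{\bar L_Ar_0^2}{2\beta_1k}.$$
For the last line, use $2\varepsilon/\beta=\frac{k+1}{2k}\bar L_Ar_0^2/\beta_1^2\le\bar L_Ar_0^2/\beta_1^2$. ∎

**Theorem 3.4.** *Let $g$ be Lipschitz continuous on $\mathbb R^m$. Then $D_{\mathcal Y}<\infty$, and for $k\ge1$ the iterates of ASGARD satisfy*
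$$P(\bar x^k)-P^\star\le\frac{\bar L_A}{2\beta_1k}\|\bar x^0-x^\star\|^2+\frac{2\beta_1}{k+1}D_{\mathcal Y}.\tag{19}$$

*Proof.* For some $M$ we have $g\le g(0)+M\|\cdot\|_*$, so $g^*$ is infinite outside the ball of radius $M$. Hence $\mathcal Y$ is compact and $D_{\mathcal Y}<\infty$. Now apply Lemma 2.3(a) with the same $\beta$ and $\varepsilon$ as above. ∎

*Remark.* The induction in Lemma 3.2 uses only the first two relations of (16). They also hold for $\tau_k=1/(k+1)$ and $\beta_k=\beta_1/k$. With this rule and any prox-function, such as the entropy on a simplex, we obtain
$$P(\bar x^k)-P^\star\le\frac{\bar L_A}{2\beta_1k}\|\bar x^0-x^\star\|^2+\frac{\beta_1}kD_{\mathcal Y}.$$
For the same rule, [10, Theorem 1] has the additional factor $3+(L_{b_{\mathcal Y}}-1)(\ln k+1)$ in the last term.

## 4. The accelerated dual smoothed gap reduction algorithm

In this section the norm on $\mathbb R^m$ is Euclidean, and the norm on $\mathbb R^n$ is arbitrary.

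### 4.1. The method

Choose $\gamma_1>0$, and set $\beta_1:=\bar L_A/\gamma_1$ and $\bar y_0^*:=\dot y$. For $k\ge0$, compute
$$\left\{\begin{aligned}
\hat y^k&:=(1-\tau_k)\bar y^k+\tau_k\bar y_k^*,\\
x^{k+1}&:=\arg\min_x\big\{f(x)+\langle Ax,\hat y^k\rangle+\gamma_{k+1}b_{\mathcal X}(x)\big\},\\
\bar y^{k+1}&:=\arg\min_y\big\{g^*(y)-\langle Ax^{k+1},y\rangle+\tfrac{\bar L_A}{2\gamma_{k+1}}\|y-\hat y^k\|^2\big\},\\
\bar x^{k+1}&:=(1-\tau_k)\bar x^k+\tau_kx^{k+1},\\
\bar y^*_{k+1}&:=y^*_{\beta_{k+1}}(\bar x^{k+1}).
\end{aligned}\right.\tag{ADSGARD}$$
The sequence $\tau_k$ is as in Section 3. For $k\ge1$, we now set $\gamma_{k+1}:=\gamma_k/(1+\tau_k)$ and $\beta_{k+1}:=(1-\tau_k)\beta_k$.

This is [13, Algorithm 2] with $L_{b_{\mathcal X}}=1$, again the case treated there. The listing in [13] writes $L_{b_{\mathcal Y}}$ in the equation for $\tau_k$. We follow its Lemma 5 and its analysis, which use $L_{b_{\mathcal X}}$.

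Apply Lemma 3.1 to the sequences $\tau_k$ and $\gamma_k$. It shows that $\bar L_A\tau_{k-1}^2/\gamma_k$ obeys the same recursion as $\beta_k$, and the two agree at $k=1$. Hence, for $k\ge1$,
$$\gamma_{k+1}\ge(1-\tau_k)\gamma_k,\qquad\gamma_k\le\frac{2\gamma_1}{k+1},\qquad\beta_k=\frac{\bar L_A\tau_{k-1}^2}{\gamma_k}\le\frac{\bar L_A}{\gamma_1k}.\tag{20}$$

### 4.2. Convergence analysis

**Lemma 4.1.** *For $k\ge1$, the iterates of ADSGARD satisfy*
$$P_{\beta_k}(\bar x^k)\le D_{\gamma_k}(\bar y^k)\le P^\star+\gamma_kb_{\mathcal X}(x^\star).\tag{21}$$

*Proof.* The second inequality follows by taking $x=x^\star$ in the definition of $D_{\gamma_k}$.

For the first, replace $(f,g^*,A,b_{\mathcal Y})$ by $(g^*,f,-A^\top,b_{\mathcal X})$. This exchanges the two variables, preserves $\bar L_A$, and turns $\mathcal L$ into $-\mathcal L$ and $P_\gamma$ into $-D_\gamma$. The step (10) becomes the second and third lines of ADSGARD. We apply Lemma 2.2, use (20), and drop the negative square. For every $y$, we get
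$$-D_{\gamma_{k+1}}(\bar y^{k+1})\le-(1-\tau_k)D_{\gamma_k}(\bar y^k)-\tau_k\mathcal L(x^{k+1},y)+\tfrac{\beta_{k+1}}2\|y-\bar y_k^*\|^2.\tag{22}$$
We also have
$$\mathcal L(\bar x^{k+1},y)-\beta_{k+1}b_{\mathcal Y}(y)\le(1-\tau_k)P_{\beta_k}(\bar x^k)+\tau_k\mathcal L(x^{k+1},y)-\tfrac{\beta_{k+1}}2\|y-\bar y_k^*\|^2.\tag{23}$$
For $k=0$, this says that $b_{\mathcal Y}(y)\ge\frac12\|y-\dot y\|^2$. For $k\ge1$, it follows from the convexity of $f$, the rule $\beta_{k+1}=(1-\tau_k)\beta_k$, and (6) in the form
$$\mathcal L(\bar x^k,y)-\beta_kb_{\mathcal Y}(y)\le P_{\beta_k}(\bar x^k)-\tfrac{\beta_k}2\|y-\bar y^*_k\|^2.$$
Add (22) and (23), and take the supremum over $y$. The gap $G_k:=P_{\beta_k}(\bar x^k)-D_{\gamma_k}(\bar y^k)$ then satisfies $G_1\le0$ and $G_{k+1}\le(1-\tau_k)G_k$ for $k\ge1$. ∎

**Theorem 4.2.** *Let $g=\delta_{\{c\}}$. For $k\ge1$, the iterates of ADSGARD satisfy*
$$\left\{\begin{aligned}
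f(\bar x^k)-f^\star&\ge-\|y^\star\|\,\|A\bar x^k-c\|_*,\\
f(\bar x^k)-f^\star&\le\frac{2\gamma_1}{k+1}b_{\mathcal X}(x^\star)+\frac{\bar L_A}{\gamma_1k}b_{\mathcal Y}(y^\star)+\|y^\star\|\,\|A\bar x^k-c\|_*,\\
\|A\bar x^k-c\|_*&\le\frac{\bar L_AL_b}{\gamma_1k}\Big[\|y^\star-\dot y\|+\Big(\|y^\star-\dot y\|^2+\frac{4\gamma_1^2}{\bar L_AL_b}b_{\mathcal X}(x^\star)\Big)^{1/2}\Big].
\end{aligned}\right.\tag{24}$$

*Proof.* By (20) and (21), Lemma 2.3(b) applies with $\beta:=\bar L_A/(\gamma_1k)$ and $\varepsilon:=2\gamma_1b_{\mathcal X}(x^\star)/(k+1)$. These values satisfy $2\varepsilon/\beta\le4\gamma_1^2b_{\mathcal X}(x^\star)/\bar L_A$. ∎

**Theorem 4.3.** *Let $g$ be Lipschitz continuous on $\mathbb R^m$. For $k\ge1$, the iterates of ADSGARD satisfy*
$$P(\bar x^k)-P^\star\le\frac{2\gamma_1}{k+1}b_{\mathcal X}(x^\star)+\frac{\bar L_A}{\gamma_1k}D_{\mathcal Y}.\tag{25}$$

*Proof.* Apply Lemma 2.3(a) with the same $\beta$ and $\varepsilon$. ∎

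## 5. Two examples on the feasibility constants

Both examples use the standard Euclidean norms and the prox-functions $\frac12\|\cdot-\dot x\|^2$ and $\frac12\|\cdot-\dot y\|^2$. Both satisfy all the hypotheses of [13].

### 5.1. The bound for ASGARD

The feasibility bound printed in [13, Theorem 3] is the last line of (18) with $L_b=1$, but with $\beta_1/(k+1)$ in front. The proof given there uses $\beta_k\le2\beta_1/(k+1)$, which yields our constant.

To see that the printed constant fails, take $n=2$, $m=1$, and
$$Ax:=x_1,\qquad c:=0,\qquad f(x):=-x_1+\delta_V(x),\qquad V:=\{x\mid x_1=2x_2\}.$$
Then $\bar L_A=1$, $x^\star=0$ and $y^\star=1$. Start from $\bar x^0=0$, $\dot y=0$ and $\beta_1=1$. The step (10) projects $(\beta_{k+1},\hat x_2^k)$ onto $V$, so
$$\bar x^{k+1}=\tfrac15\big(2\beta_{k+1}+\hat x_2^k\big)\,(2,1).$$
Hence $\hat x^1=\bar x^1=(\frac45,\frac25)$. The equation $\tau_1^3+\tau_1^2+\tau_1=1$ gives $\tau_1<\frac59$, and so $\beta_2>\frac9{14}$. Therefore
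$$|A\bar x^2-c|=\tfrac45\beta_2+\tfrac4{25}>\tfrac{118}{175}>\tfrac23 .$$
The printed bound at $k=2$ equals $\frac23$.

### 5.2. The bound for ADSGARD

The feasibility bound printed in [13, Theorem 6] has $8\gamma_1^2$ where (24) has $4\gamma_1^2/\bar L_A$. Thus (24) implies the printed bound whenever $\bar L_A\ge\frac12$.

For small $\bar L_A$ the printed bound can fail. Take $n=m=1$, $f=0$, $A=a\in(0,\frac12)$, $c=0$, $\dot x=1$ and $\dot y=0$. Then $x^\star=y^\star=0$ and $\bar x^1=1$, so $|A\bar x^1-c|=a$. The printed bound at $k=1$ equals $2a^2<a$.

## 6. A comparison between our analysis and existing proofs

The algorithms, their parameter rules and the form of the four theorems are due to Tran-Dinh, Fercoq and Cevher [13]. Table 1 matches their statements with ours. We do not revisit the special instances in their Section 5.

**Table 1.** *Our results under the hypotheses of [13].*

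| In [13] | Here | Objective bounds | Feasibility bound |
|---|---|---|---|
| Theorem 3 | Theorem 3.3 | identical | missing factor $2$ restored |
| Theorem 4 | Theorem 3.4 | identical | not applicable |
| Theorem 6 | Theorem 4.2 | identical | $8$ replaced by $4/\bar L_A$ |
| Theorem 7 | Theorem 4.3 | last term halved | not applicable |

Accelerated methods with a decreasing smoothness parameter were studied earlier by Orabona, Argyriou and Srebro [8], and by Boţ and Hendrich [3], who obtained an $\mathcal O(\ln k/k)$ rate. Nguyen, Fercoq and Cevher [7] extended the approach of [13] to sums of three functions. Boţ and Böhm [2] proved an $\mathcal O(1/k)$ rate for Lipschitz $g$ smoothed by its Moreau envelope. Related quadratic penalty methods for constrained problems appear in [4, 11].

The closest later analyses are those of Tran-Dinh [10, 12]. The unified analysis [12] also treats strongly convex problems and dual convergence. Its one-step estimate already contains the term $\tau\mathcal L(x,y^+)$ of (12).

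*Changing the smoothness parameter.* The proof in [13, Lemmas 10 and 11] first reaches $P_{\beta_{k+1}}(\bar x^k)$ and must then return to $P_{\beta_k}(\bar x^k)$. This takes four steps:

1. It differentiates the smoothed function in $\beta$. This gives an error term involving the extra dual point $y^*_{\beta_{k+1}}(\bar x^k)$, which the algorithm never computes.
2. It uses co-coercivity of the gradient to relate that point to the computed one.
3. It merges two squared distances through an inner product identity.
4. It bounds $b_{\mathcal Y}$ above by a quadratic to cancel the error.

The same type of remainder appears in [10, Lemma 3] and in [12, Lemma 2]. Our proof needs none of these steps, and Lemma 2.2 involves only the computed dual point. Step 4 is the reason for the condition $L_{b_{\mathcal Y}}=1$, which forces $b_{\mathcal Y}$ to be quadratic.

*One estimate for two algorithms.* In [13], the four steps are carried out a second time for the parameter $\gamma$ of ADSGARD. Here that part of the proof is Lemma 2.2 with the variables exchanged.

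*Borrowed ideas.* Lemma 2.1, the comparison point $(1-\tau)\bar x+\tau x$ and the induction in Lemma 3.2 come from the standard theory of acceleration [1, 14]. The invariant $G_k\le0$ is Nesterov's excessive gap condition [5]. Joint convexity of $P_\beta$ is an elementary fact, and splitting a prox term of weight $(1-\tau)\beta$ across a convex combination also goes back to [5]. That splitting is used in [13] for the averaging step of ADSGARD, as it is in our (23). Our contribution is to use it at the comparison point of the proximal-gradient step, where it replaces the four steps above. We have not seen this done in earlier analyses of these algorithms.

## Appendix A. The proofs of the auxiliary lemmas

### A.1. The proof of Lemma 2.1: The proximal-gradient inequality

Put $h:=g^*+\beta b_{\mathcal Y}$ and $\lambda:=\bar L_A/(2\beta)$. For every $y$,
$$\begin{aligned}
\langle A\hat x,y-y^+\rangle-h(y)+\tfrac\beta2\|y-y^+\|^2&\le-h(y^+),\\
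f(x^+)+\langle Ax^+,y^+\rangle+\lambda\|x^+-\hat x\|^2+\lambda\|u-x^+\|^2&\le f(u)+\langle Au,y^+\rangle+\lambda\|u-\hat x\|^2,\\
\langle A(x^+-\hat x),y-y^+\rangle&\le\lambda\|x^+-\hat x\|^2+\tfrac\beta2\|y-y^+\|^2.
\end{aligned}$$
The first two lines are (6) for the two subproblems in (10). The third follows from (5) and Young's inequality. Their sum is
$$f(x^+)+\langle Ax^+,y\rangle-h(y)+\lambda\|u-x^+\|^2\le f(u)+\langle Au,y^+\rangle-h(y^+)+\lambda\|u-\hat x\|^2.$$
Taking the supremum over $y$ gives (11). ∎

### A.2. The proof of Lemma 2.3: Bounds for the original problems

The hypothesis gives $\mathcal L(x,y)-P^\star\le\varepsilon+\beta b_{\mathcal Y}(y)$ for all $y$. Taking the supremum over $y$ proves (a).

For (b), put $r:=Ax-c$, so that $\mathcal L(x,y)=f(x)+\langle y,r\rangle$. Together with (8), the same inequality gives
$$-\langle y^\star,r\rangle\le f(x)-f^\star\le\varepsilon-\langle y,r\rangle+\beta b_{\mathcal Y}(y)\quad\text{for all }y\in\mathbb R^m.$$
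The choice $y=y^\star$ yields (13).

Next, let $t:=\|r\|_*$ and $s:=\beta L_b$, and pick $v$ with $\|v\|=1$ and $\langle v,r\rangle=t$. The choice $y=\dot y+(t/s)v$ and (7) yield
$$\frac{t^2}{2s}\le\varepsilon+\|y^\star-\dot y\|\,t.$$
Solving this quadratic inequality for $t$ gives (14). ∎

### A.3. The proof of Lemma 3.1: The parameters

The first relation follows from $1/(1+\tau_k)\ge1-\tau_k$. The second is the equation for $\tau_k$ in (15), divided by $\beta_k$. Multiplying these two relations gives $\tau_k^2\ge(1-\tau_k)^2\tau_{k-1}^2$, that is, $1/\tau_k\le1/\tau_{k-1}+1$. Hence $\tau_k\ge1/(k+1)$, and
$$\beta_{k+1}\le\frac{k+1}{k+2}\,\beta_k,\qquad\theta_{k+1}\le\frac k{k+1}\,\theta_k.$$
The last two relations follow by induction, since $\theta_1=1/\beta_1$. ∎
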